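# Multiview Graph Fusion with Unbounded Binary Views: The Posterior Can Need Exponentially Many Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guha, Rodriguez-Acosta and Dinov proved posterior consistency for rank-$R$ regression of multiview graphs on $K$ nodes, assuming $KR\log n=o(n)$ and a bound on the true latent vectors. We determine the cost of removing that bound for logistic edges and a $\pm1$ predictor. For $3\le R\le K^{1-\epsilon}$ and large $K$, we construct a rank-$R$ truth that their posterior does not learn from $\exp(c_\epsilon KR)$ subjects. Conversely, $\exp(CKR)$ subjects always suffice for a fixed number of binary views and hyperparameters of moderate size. The lower bound is $\exp\{(KR)^{1-o(1)}\}$ throughout $3\le R\le K/4$. It holds for Gaussian latent vectors with any hyperprior on their covariance and on node-specific scales, provided small coefficients receive non-negligible prior mass. In contrast, for a fixed number of binary views and $R\le K/2$, uniformly consistent estimation is possible exactly when $KR=o(n)$. The proof packs order $KR$ successive squarings into the edge probabilities of one low-rank graph.

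*Keywords:* Binary graph response, Posterior inconsistency, Low-rank logistic model, Sample complexity, Spike-and-slab prior

## 1 Introduction

Regression models for graph-valued responses often assign a latent vector to each node and express the effect of a predictor on an edge as a bilinear form in two such vectors. Guha, Rodriguez-Acosta and Dinov (2026), henceforth GRD, develop a model of this kind for several views with continuous or binary edges. With $K$ nodes, fitted rank $R$ and $n$ subjects, their Theorem 3.1 gives Hellinger consistency of the posterior when $KR\log n=o(n)$. It also requires the norms of the true latent vectors to have a bounded sum.

For continuous edges some such condition is natural, since the model is an unbounded location family. For binary edges it looks dispensable. A very large coefficient only makes an edge nearly deterministic, and the GRD slab has polynomial tails, the usual remedy for nearly deterministic outcomes in logistic regression (Gelman et al., 2008). One might expect to lose only logarithmic factors by dropping the condition. This article shows that the loss is exponential and identifies the exponent.

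**Existing literature on low-rank binary models.** Latent vector priors for graphs include those of Hoff (2007) and Guha and Guhaniyogi (2021). In the related problem of one-bit matrix completion, the guarantees of Davenport et al. (2014), Klopp et al. (2015) and Cottet and Alquier (2018) depend on the size of the true matrix or of its factors. They do not say what a posterior does when that size is unrestricted.

The closest work to our construction is in discrete geometry. Goodman, Pollack and Sturmfels (1990) used repeated squaring to show that an order type can require doubly exponential coordinates. Kang and Müller (2012) and McDiarmid and Müller (2013) obtained the sharp order $2^{2^{\Theta(K)}}$ for dot product graphs of fixed dimension and for disk graphs, respectively. These constructions spend a bounded number of nodes on each squaring, and so perform $O(K)$ squarings. We borrow repeated squaring from this literature, but need order $KR$ squarings.

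**Outline of the proposed construction.** An edge with probability near $1/2$ holds a fitted coefficient near zero, and a nearly deterministic edge fixes its sign. Suppose such edges display a submatrix close to $\mathrm{diag}(W,I_{R-2})$ inside a matrix of rank $R$. Then the $3\times3$ matrix $W$ is nearly singular, and suitable signs in $W$ turn this into an inequality between two ratios of coefficients. Six such inequalities square a ratio.

Each node must take part in order $R$ squarings without interference between them. We achieve this by giving blocks of latent coordinates different orders of magnitude, arranged along a paraboloid. This use of convexity is in the spirit of Behrend (1946). The outcome is a cross-ratio of four coefficients that is doubly exponential in $KR$, and no rescaling of Gaussian latent vectors makes such a cross-ratio likely.

**Novelty of the results.** **(1) A sharp exponent.** For binary views and $3\le R\le K^{1-\epsilon}$, removing the size condition changes the growth condition for the GRD posterior from $KR\prec n/\log n$ to $KR\lesssim\log n$. We prove both directions, the positive one for fixed $M$ and moderate hyperparameters. **(2) Precision governed by the number of parameters.** We give a $K\times K$ pattern whose approximate rank-$R$ realizations need precision doubly exponential in $KR$. To our knowledge, earlier lower bounds have only $K$ in the top exponent. **(3) Robustness.** The lower bound allows arbitrary hyperpriors on scales and covariances, and some overfitting of the rank. **(4) Separation from other procedures.** A minimum distance estimator and a suitable discrete prior both succeed with no size condition, using a number of subjects nearly linear in $KR$.

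Section 2 describes the model and the priors, Section 3 states the results, and Section 4 discusses their scope. Appendix A proves the lower bound, and Appendix B proves the remaining results.

## 2 Predictor-Dependent Model for Multiview Graphs

### 2.1 Notations

Write $[N]=\{1,\dots,N\}$, $Q=K(K-1)/2$ and $\phi(u)=1/(1+e^{-u})$. Edges and matrix cells are denoted by $\mathbf k=(k_1,k_2)$. The $j$th largest singular value of $X$ is $\sigma_j(X)$. The relation $a_n\prec b_n$ means $a_n/b_n\to0$. The constants $c$ and $C$ may change between appearances.

### 2.2 Model Description

As in the theoretical section of GRD, there is one predictor and no intercept. We take $x_i\in\{-1,1\}$ throughout. Subject $i$ contributes $M$ graphs with independent edges. In a binary view $m$,
$$P(y_{i,m,\mathbf k}=1)=\phi(x_i\gamma_{m,\mathbf k}),\qquad \gamma_{m,\mathbf k}=\boldsymbol\beta_{m,k_1}^T\Lambda_m\boldsymbol\beta_{m,k_2},$$
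where $\boldsymbol\beta_{m,k}\in\mathbb R^R$ and $\Lambda_m$ is diagonal with entries in $\{-1,0,1\}$. A continuous view has mean $x_i\gamma_{m,\mathbf k}$ and normal errors of known variance. Let $\Theta_R$ be the set of all such coefficient arrays $\gamma$.

The true array is $\gamma^*$, and $\mathbb E$ denotes expectation under it. The loss is the integrated Hellinger distance of GRD,
$$h^2(\gamma,\gamma^*)=\frac1n\sum_{i=1}^n\int\Big(\sqrt{f(\mathbf y\mid x_i,\gamma)}-\sqrt{f(\mathbf y\mid x_i,\gamma^*)}\Big)^2d\mathbf y\ \le 2.$$
Complementing a binary view whenever $x_i=-1$ reduces that view to i.i.d. observations with $x_i=1$. We use this reduction without further comment.

### 2.3 Priors on Coefficients

Under the *GRD prior*, node $k$ has an indicator $\xi_k\sim Ber(\eta)$, with $\eta\sim Beta(1,b_\eta)$. Its $M$ stacked latent vectors vanish if $\xi_k=0$, and are otherwise $N(0,J)$ with $J\sim IW(\nu,I_{RM})$. Independently, the $r$th diagonal entry of $\Lambda_m$ equals $0,1,-1$ with probabilities proportional to $r^\omega,1,1$, where $\omega>1$. We assume $b_\eta\ge1$ and $\nu\ge RM$.

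Our lower bound covers a wider class. A prior is *scaled Gaussian* if $\boldsymbol\beta_{1,k}=\zeta_k\boldsymbol\psi_k$, where the $\boldsymbol\psi_k\in\mathbb R^R$ are i.i.d. $N(0,J_1)$ given $(\zeta_1,\dots,\zeta_K,J_1,\Lambda_1)$. The joint law of these hyperparameters is arbitrary and may depend on $n$. The prior on the other views is also arbitrary. This class contains the GRD prior, for which $\zeta_k=\xi_k$, as well as multivariate Cauchy slabs and node-wise horseshoe priors. Define
$$\pi_0=\Pi\big(\|\gamma_1\|_\infty\le1,\ \gamma_m=0\text{ for all }m\ge2\big).$$
For the GRD prior, $\pi_0\ge\Pi(\xi_1=\dots=\xi_K=0)=b_\eta/(b_\eta+K)\ge1/(K+1)$.

## 3 Limits on Posterior Convergence

### 3.1 Assumptions

The consistency theorem of GRD has seven assumptions. The first four, with their labels, are as follows.

- **(A) Growth:** $R_nK_n\prec n/\log n$.
- **(B) Low-rank truth:** $\gamma^*_{m,\mathbf k}=\boldsymbol\beta_{m,k_1}^{*T}\boldsymbol\beta^*_{m,k_2}$, with latent vectors of dimension $R^*$ (possibly depending on $m$).
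- **(C) Sufficient fitted rank:** $R\ge R^*$.
- **(D) Size:** $\sum_{m,k}\|\boldsymbol\beta^*_{m,k}\|_2$ is bounded by a constant.

**Remark.** Assumptions (E) and (G) concern the link and the predictor, and hold for logistic views with our design. Assumption (F) asks that $b_\eta$ be large, and our lower bound holds for every $b_\eta\ge1$. Thus, for binary views and any $(K_n,R_n)$ obeying (A), the only assumption we give up is (D).

### 3.2 Main Results

**Theorem 3.1.** *There are absolute constants $c_0,C>0$, and a constant $c_\epsilon>0$ for each $\epsilon\in(0,1)$, such that the following holds. Let view 1 be binary, and let the integers $K,R,R^*,t$ satisfy*
$$R^*\le R,\qquad R-R^*+1\le t\le R^*/3,\qquad R^*\le K/4.$$
*Put $t_0=t-(R-R^*)$, and let*
$$T=\frac{KR^*}{t^2}\,e^{-C\sqrt{\log K}},\qquad\text{or, if }R^*\le K^{1-\epsilon},\qquad T=c_\epsilon\frac{KR^*}{t^2}.$$
*Then there is a truth $\gamma^*$ satisfying (B) with dimension $R^*$ such that, for every scaled Gaussian prior of rank $R$ and every $n\ge1$,*
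$$\mathbb E\,\Pi\big(h^2(\gamma,\gamma^*)\le2-2e^{-c_0t_0}\mid\mathbf y\big)\le\pi_0^{-1}\exp\big(2nK^2-e^{T}\big).\tag{1}$$

The basic case is $R=R^*$ and $t=1$. For the GRD prior and large $K$, the posterior then avoids a Hellinger ball of fixed radius about the truth for all $n\le e^T/(4K^2)$.

Larger values of $t$ serve two purposes. First, they permit overfitting: for fixed ranks with $R^*\le R\le4R^*/3-1$, the bound remains exponential in $K$. Second, when the rank allows a large $t_0$, the posterior concentrates on distributions nearly singular to the truth.

The next result shows that the exponent $KR$ cannot be increased.

**Theorem 3.2.** *Let all views be binary, $R\le K$ and $n\ge2$, and let $\Pi$ be the GRD prior. If $\gamma^*\in\Theta_R$ has latent vectors of norm at most $\rho^*$, where $\rho^*\ge1$, then*
$$\mathbb E\int h^2(\gamma,\gamma^*)\,d\Pi(\gamma\mid\mathbf y)\le\frac Cn\Big[K^2+R(\nu+K)\Big\{\log(nKb_\eta)+\min\big(\log\rho^*,\,2^{CKR}\log n\big)\Big\}\Big],$$
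*where $C$ depends only on $M$ and $\omega$.*

**Corollary 3.3.** *Fix $M$, $\omega$ and $\epsilon$. Let all views be binary, and suppose that $3\le R_n\le K_n^{1-\epsilon}$ and $\nu\log(nb_\eta)\le\sqrt n$. There are $c,C>0$ such that the GRD posterior behaves as follows.*

1. *If $K_nR_n\le c\log n$, it is consistent uniformly over $\Theta_{R_n}$.*
2. *If $K_nR_n\ge C\log n$, there are truths satisfying (B) and (C) along which the posterior mass of a Hellinger ball of fixed radius about the truth tends to zero in mean.*

The second case includes the whole range $C\log n\le K_nR_n\prec n/\log n$ admitted by (A). Our last result shows that the prior, rather than the estimation problem, causes the failure.

**Theorem 3.4.** *Let all views be binary, $1\le R\le K/2$ and $n\ge2$. With absolute constants $c$ and $C$:*

1. *For estimators $\hat f$ of the joint density of the views,*
$$c\min\Big(1,\frac{MKR}{n}\Big)\le\inf_{\hat f}\sup_{\gamma^*\in\Theta_R}\mathbb E\,h^2(\hat f,f_{\gamma^*})\le C\sqrt{\frac{MKR}{n}}.$$
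2. *There is a prior on a finite subset of $\Theta_R$, depending on $n$, such that for all $r>0$,*
$$\sup_{\gamma^*\in\Theta_R}\mathbb E\,\Pi(h>r\mid\mathbf y)\le\frac1n+\exp\{CMKR\log(nMK)-nr^2/2\}.$$

Thus uniformly consistent estimation is possible exactly when $MKR\prec n$. For fixed $M$, some prior is consistent under (A) with no size condition.

## 4 Conclusion and Future Work

For binary views, Assumption (D) cannot be deleted from the consistency theorem of GRD. Without it, their posterior needs $\exp\{\Theta(KR)\}$ subjects in the worst case when $3\le R\le K^{1-\epsilon}$, although order $KR$ subjects carry enough information. Changing the hyperprior on scales or covariances does not help, as long as $\pi_0$ is not doubly exponentially small.

These are worst-case, asymptotic statements. Our truths contain many nearly deterministic edges with enormous coefficients, and Theorem 3.2 shows that this is unavoidable. The constants are far too large to say anything about graphs of the size that GRD analyze.

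Our lower bound does not cover true ranks below three, or fitted ranks above $4R^*/3-1$. When $R$ is proportional to $K$, the upper and lower exponents differ by a factor $e^{O(\sqrt{\log K})}$. It would also be useful to find a computationally tractable prior with the guarantee of Theorem 3.4.

## Appendix A: Proof of the Lower Bound

We establish three lemmas and then prove Theorem 3.1. Throughout, set
$$\delta=1/200,\qquad \kappa=\{(1+\delta)/(1-\delta)\}^2,\qquad\text{so that }\kappa^{14}\le\sqrt2.$$

**Lemma A.1.** *Let $W$ be a matrix whose entries have absolute value at least $1$ and signs*
$$\begin{pmatrix}+&+&+\\+&+&-\\+&-&+\end{pmatrix}.$$
*If $\sigma_3(W)\le\delta$, then $W_{11}/W_{12}\ge\kappa^{-1}W_{21}/W_{22}$.*

*Proof.* Some singular matrix $W'$ differs from $W$ by at most $\delta$ in each entry. It has the same signs, and $W'_{ij}/W_{ij}\in[1-\delta,1+\delta]$. Its first two columns are independent, by the signs in rows 1 and 3. Hence its third column is $\lambda$ times the first plus $\mu$ times the second.

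Rows 1 and 2 show that $\lambda\mu<0$, and row 3 then shows that $\lambda>0>\mu$. Therefore $W'_{11}/W'_{12}>-\mu/\lambda>W'_{21}/W'_{22}$. Returning to $W$ costs at most the factor $\kappa$. ∎

Let $G$ be a matrix with entries in $[-\infty,\infty]$. A real matrix $X$ *conforms* to $G$ if:

- $X_{\mathbf k}=G_{\mathbf k}$ whenever $G_{\mathbf k}\in\{0,1,2\}$;
- $X_{\mathbf k}\ge1$ whenever $G_{\mathbf k}=+\infty$;
- $X_{\mathbf k}\le-1$ whenever $G_{\mathbf k}=-\infty$.

**Lemma A.2.** *Put $C_0=2^{14}$. Let $D\ge1$ be an integer, let $R_1$ be a positive multiple of $3$, and let $K_1\ge C_0^DR_1^{1+2/D}$. There exist $K_1\times K_1$ matrices $G(\tau)$ of rank at most $R_1$ that converge entrywise in $[-\infty,\infty]$ to a matrix $G$ as $\tau\to\infty$. There also exist an integer $T_1\ge K_1R_1/C_0^D$, two rows $a,o$ and two columns $f,f'$ such that every $X$ conforming to $G$ has the following properties.*

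1. *$X$ contains $I_{R_1}$ as a submatrix, and $X_{af},X_{af'},X_{of},X_{of'}\ge1$.*
2. *If $\sigma_{R_1+1}(X)\le\delta$, then*
$$\mathrm{cr}(X):=\frac{X_{af}X_{of'}}{X_{af'}X_{of}}\ge2^{2^{T_1-1}}.$$

*Proof.* We specify vectors in $\mathbb R^{R_1}$, called rows and columns, and let $G(\tau)$ be the matrix of their inner products. Each entry will be a finite linear combination of powers of $\tau$, so the limit $G$ exists.

*Step 1: parameters.* Set
$$B=R_1/3,\qquad L=\lceil B^{1/D}\rceil,\qquad H=\Big\lfloor\frac{K_1}{128(4L)^D}\Big\rfloor,\qquad N=L^DH,\qquad F=30H.$$
Since $L\le2R_1^{1/D}$, the hypothesis on $K_1$ gives $H\ge2DL^2$. Hence $N\ge2$ and $N\ge K_1/(256\cdot4^D)$. It follows that
$$T_1:=B(N-1)\ge K_1R_1/C_0^D.$$
Split the coordinates into $B$ consecutive blocks of three. Label the blocks by distinct points of $\{3,6,\dots,3L\}^D$.

*Step 2: shared vectors.* Each position $(\mathbf x,y)\in[4L]^D\times[16H]$ carries three *shared rows* and four *shared columns*. Each of these has a *nominal* vector, independent of $\tau$ and chosen below. The actual vector is obtained by multiplying block $\mathbf z$ of the nominal vector by $\tau^{A_{\mathbf z}}$ for a row, and by $\tau^{A'_{\mathbf z}}$ for a column, where
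$$A_{\mathbf z}=y-2\langle\mathbf z,\mathbf x\rangle,\qquad A'_{\mathbf z}=2-\|\mathbf z\|^2-y+2\langle\mathbf z,\mathbf x\rangle.$$
These exponents are integers of absolute value at most $26H$.

List the grid $[L]^D\times[H]$ as a path $(\mathbf x_\ell,j_\ell)$, $\ell\in[N]$, whose consecutive points differ by a unit vector. For a block $\mathbf w$, define its $\ell$th *row station* and *column station* to be the positions
$$\big(\mathbf x_\ell,\ j_\ell+2\langle\mathbf w,\mathbf x_\ell\rangle\big)\qquad\text{and}\qquad\big(\mathbf x_\ell+\mathbf w,\ j_\ell+2\langle\mathbf w,\mathbf x_\ell\rangle+\|\mathbf w\|^2\big).$$
Both lie in the set of positions because $H\ge DL^2$. For fixed $\mathbf w$, each is an injective function of $\ell$.

Take a column at station $\ell$ of $\mathbf w$ and a row at station $\ell'\in\{\ell,\ell+1\}$ of $\mathbf w$. Their exponents in block $\mathbf z$ satisfy
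$$A_{\mathbf z}+A'_{\mathbf z}=2+(j_{\ell'}-j_\ell)+2\langle\mathbf w-\mathbf z,\mathbf x_{\ell'}-\mathbf x_\ell\rangle-\|\mathbf w-\mathbf z\|^2.$$
Distinct labels are at distance at least $3$, and $2+2u-u^2\le-1$ for $u\ge3$. Consequently,
$$A_{\mathbf w}+A'_{\mathbf w}\ge1,\qquad A_{\mathbf z}+A'_{\mathbf z}\le-1\quad\text{for all }\mathbf z\ne\mathbf w.\tag{2}$$

*Step 3: comparisons.* A *comparison* $\mathbf u\succ_{pq}\mathbf u'$ consists of two rows and two coordinates $p\ne q$. The nominal vectors $\bar{\mathbf u},\bar{\mathbf u}'$ of the two rows must be positive and satisfy $\bar u_p/\bar u_q>\bar u'_p/\bar u'_q$. We now list the comparisons, choosing nominal vectors as we go.

Add a *reference row* $\mathbf o=\tau^{-F}(1,\dots,1)$ and a *seed row* $\mathbf s=\tau^{-F}(1,2,1,\dots,1)$. Their nominal vectors omit the factor $\tau^{-F}$.

Process the blocks in order. Call the coordinates of the current block $1,2,3$, and call the rows at its $\ell$th row station $\mathbf a_\ell,\mathbf b_\ell,\mathbf c_\ell$. In the first block, give $\mathbf a_1$ the nominal coordinates $(1,4,1)$ and include the comparison $\mathbf a_1\succ_{21}\mathbf s$.

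For $\ell<N$, suppose that $\mathbf a_\ell$ has nominal ratio $\bar a_{\ell,2}/\bar a_{\ell,1}=\rho$. Within the current block, set
$$\bar{\mathbf b}_\ell=(1,2\rho,8\rho),\qquad\bar{\mathbf c}_\ell=(1,2\rho,1/4),\qquad\bar{\mathbf a}_{\ell+1}=(1,256\rho^2,16\rho),$$
and include the comparisons
$$\mathbf b_\ell\succ_{21}\mathbf a_\ell,\qquad\mathbf c_\ell\succ_{21}\mathbf a_\ell,\qquad\mathbf a_{\ell+1}\succ_{31}\mathbf b_\ell,\qquad\mathbf a_{\ell+1}\succ_{23}\mathbf c_\ell,\tag{3}$$
$$\mathbf b_\ell\succ_{32}\mathbf o,\qquad\mathbf c_\ell\succ_{13}\mathbf o.\tag{4}$$

If there is a next block, call its coordinates $4,5,6$ and its first row $\mathbf a_1^+$. Let $\rho$ now denote the nominal ratio of $\mathbf a_N$. Give $\mathbf a_1^+$ the nominal coordinates $(1,16\rho,1)$ in that next block. Add a *link row* $\mathbf m$, equal to its nominal vector, with $(m_1,m_2,m_4,m_5)=(1,2\rho,1/2,4\rho)$ and all other coordinates $1$. Include the comparisons
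$$\mathbf m\succ_{21}\mathbf a_N,\qquad\mathbf m\succ_{52}\mathbf o,\qquad\mathbf m\succ_{14}\mathbf o,\qquad\mathbf a_1^+\succ_{54}\mathbf m.\tag{5}$$

By injectivity of the stations, no block of a shared row is assigned twice. Set every unassigned nominal coordinate of a shared row to $1$.

*Step 4: the remaining vectors.* For each comparison $\mathbf u\succ_{pq}\mathbf u'$, choose $\theta$ strictly between its two nominal ratios, and assign it a column as follows.

- The four comparisons (3) use the four shared columns at column station $\ell$ of the current block. In that block, the nominal vector of the column is $\mathbf e_p-\theta\mathbf e_q$. Unassigned blocks of shared columns are zero.
- Every other comparison uses a *private column* $\tau^{2F}(\mathbf e_p-\theta\mathbf e_q)$. In (4) we take $\theta=2$, so two private columns per block serve all $\ell$.

Finally, add three kinds of auxiliary vectors:

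- a column $\mathbf f_r=\tau^F\mathbf e_r$ for each coordinate $r$;
- a row $\mathbf g_{pq}=\tau^F(\mathbf e_p-\mathbf e_q)$ for each pair $(p,q)$ occurring in a comparison;
- a *frame row* $\tau^{-\alpha}\mathbf e_r$ and a *frame column* $\tau^\alpha\mathbf e_r$ for each $r$ and each $\alpha\in\mathbb Z+\frac12$ with $|\alpha|<F$.

Among the rows, and likewise among the columns, there are at most $64\cdot4^DN$ shared vectors, $180BH$ frame vectors and $9B$ others. Since $BH\le N$, the total is at most $128\cdot4^DN\le K_1$. Pad both lists with zero vectors to length $K_1$.

*Step 5: every comparison is enforced.* Let $X$ conform to $G$, with $\sigma_{R_1+1}(X)\le\delta$. For a shared, link, seed or reference row $\mathbf u$, each limit $G_{\mathbf u\mathbf f_r}$ is $1$, $2$ or $+\infty$. Thus $X_{\mathbf u\mathbf f_r}\ge1$, and we may define
$$[\mathbf u]_{pq}=X_{\mathbf u\mathbf f_p}/X_{\mathbf u\mathbf f_q}.$$
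We claim that each comparison $\mathbf u\succ_{pq}\mathbf u'$ satisfies
$$[\mathbf u]_{pq}\ge\kappa^{-1}[\mathbf u']_{pq}.\tag{6}$$

Let $\mathbf v$ be its column. Let $W$ be the submatrix of $X$ with rows $\mathbf u,\mathbf u',\mathbf g_{pq}$ and columns $\mathbf f_p,\mathbf f_q,\mathbf v$. We have
$$\langle\mathbf u,\mathbf v\rangle\to+\infty,\qquad\langle\mathbf u',\mathbf v\rangle\to-\infty.$$
For a shared column this follows from (2) and the choice of $\theta$. For a private column it holds because coordinates $p$ and $q$ of each of the two rows carry a common power of $\tau$, with exponent at least $-F$. The inner products of $\mathbf g_{pq}$ with $\mathbf f_p,\mathbf f_q,\mathbf v$ tend to $+\infty,-\infty,+\infty$. Hence $W$ has the signs in Lemma A.1, and its entries have absolute value at least $1$.

For each coordinate $r\notin\{p,q\}$, select one frame pair.

- If $v_r=0$, take $\alpha=-F+\frac12$.
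- If $v_r\ne0$, then $\mathbf v$ is shared, and $r$ lies in a block $\mathbf z$ other than that of the comparison. Take $\alpha=A'_{\mathbf z}+\frac12$, where $A'_{\mathbf z}$ is the exponent of $\mathbf v$.

In both cases, the frame row has limiting inner product zero with $\mathbf f_p,\mathbf f_q,\mathbf v$, and the frame column has limiting inner product zero with $\mathbf u,\mathbf u',\mathbf g_{pq}$. The second case uses (2). The inner products among the selected frame vectors form an identity matrix.

It follows that $X$ contains $\mathrm{diag}(W,I_{R_1-2})$ as a submatrix of order $R_1+1$. Singular values do not increase on passing to a submatrix, so $\sigma_3(W)\le\delta$. Lemma A.1 now gives (6).

*Step 6: repeated squaring.* Conformity gives $[\mathbf o]_{pq}=1$ and $[\mathbf s]_{21}=2$. Applying (6) to (3) and (4),
$$[\mathbf a_{\ell+1}]_{21}=[\mathbf a_{\ell+1}]_{31}[\mathbf a_{\ell+1}]_{23}\ge\kappa^{-2}[\mathbf b_\ell]_{32}[\mathbf b_\ell]_{21}[\mathbf c_\ell]_{21}[\mathbf c_\ell]_{13}\ge\kappa^{-6}[\mathbf a_\ell]_{21}^2.$$
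Applying it to (5),
$$[\mathbf a_1^+]_{54}\ge\kappa^{-1}[\mathbf m]_{52}[\mathbf m]_{21}[\mathbf m]_{14}\ge\kappa^{-4}[\mathbf a_N]_{21}.$$
The seed comparison loses one factor $\kappa$.

Let $r_0=2$, and let $r_i$ be the ratio obtained after the $i$th squaring. Then $r_{i+1}\ge\kappa^{-14}r_i^2\ge r_i^2/\sqrt2$, that is, $r_{i+1}/\sqrt2\ge(r_i/\sqrt2)^2$. There are $T_1$ squarings in all, so $r_{T_1}\ge2^{2^{T_1-1}}$.

Take $a=\mathbf a_N$, $f=\mathbf f_2$ and $f'=\mathbf f_1$ in the last block, and $o=\mathbf o$. Then $\mathrm{cr}(X)=r_{T_1}$, which proves part 2. The four entries are at least $1$ by conformity alone. One frame pair per coordinate gives the identity submatrix in part 1. ∎

**Lemma A.3.** *Under a scaled Gaussian prior, fix four distinct nodes $a,o,f,f'$ and a number $u>0$. The prior probability that the four coefficients below are nonzero in view 1 and satisfy*
$$\Big|\frac{\gamma_{af}\,\gamma_{of'}}{\gamma_{af'}\,\gamma_{of}}\Big|\ge u$$
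*is at most $2u^{-1/2}$.*

*Proof.* The scales $\zeta_k$ cancel, leaving
$$\frac{\boldsymbol\psi_a^T\Lambda_1\boldsymbol\psi_f}{\boldsymbol\psi_a^T\Lambda_1\boldsymbol\psi_{f'}}\cdot\frac{\boldsymbol\psi_o^T\Lambda_1\boldsymbol\psi_{f'}}{\boldsymbol\psi_o^T\Lambda_1\boldsymbol\psi_f}.$$
Given the hyperparameters and $\boldsymbol\psi_a$, the numerator and denominator of the first factor are i.i.d. centered normal. Either they vanish almost surely, or their ratio is standard Cauchy. The same holds for the second factor, given $\boldsymbol\psi_o$.

On the event in question, one of the two factors has absolute value at least $\sqrt u$. A standard Cauchy variable does so with probability at most $u^{-1/2}$. ∎

**Proof of Theorem 3.1.**

*Choice of parameters.* If $K/t$ is below any fixed threshold, the constants can be chosen so that $T\le1$, and then (1) is trivial. So assume that $K/t$ is large. Put
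$$K_1=\lfloor K/(4t)\rfloor,\qquad R_0=3\lfloor R^*/(3t)\rfloor.$$
Then $K_1\ge K/(8t)$ and $R^*/(2t)\le R_0\le K_1$.

If $R^*\le K^{1-\epsilon}$, take $D=\lceil2/\epsilon\rceil$ and $R_1=R_0$. Then $R_1^{1+2/D}\le(8K_1)^{1-\epsilon^2}$, so Lemma A.2 applies once $K_1$ is large in terms of $\epsilon$.

In general, take $D=\lceil\sqrt{\log K_1}\rceil$. Let $R_1$ be the largest multiple of $3$ not exceeding $\min\{R_0,K_1(e^2C_0)^{-D}\}$. Since $R_1^{2/D}\le e^{2D}$, Lemma A.2 applies, and $R_1\ge R_0(e^2C_0)^{-D}/2$.

In either case, suitable constants in the theorem give $T_1\ge2T$.

*The truth.* Let $G^\oplus(\tau)$ be block diagonal, with $t$ copies of $G(\tau)$ followed by $I_{R^*-tR_1}$, and let $G^\oplus$ be its limit. This matrix has order at most $K/2$, and $G^\oplus(\tau)=UV^T$ for matrices $U,V$ with $R^*$ columns.

Choose disjoint node sets $\mathcal I$ and $\mathcal J$ indexing its rows and columns. In view 1, use the rows of $U$ as latent vectors on $\mathcal I$ and the rows of $V$ on $\mathcal J$. Set all other latent vectors, in all views, to zero. Then (B) holds.

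Let $c_0=10^{-9}$. Define $p^*=\phi(G^\oplus(\tau))$ and $p^\infty=\phi(G^\oplus)$ entrywise. Fix $\tau$ so large that $\|p^*-p^\infty\|_F^2\le c_0$.

*Every good fit has a huge cross-ratio.* Let $\mathcal A$ be the Hellinger ball in (1), and let $\gamma\in\mathcal A$. The $\mathcal I\times\mathcal J$ block $X$ of its first view contains no diagonal cell, so it has rank at most $R$. Put $p=\phi(X)$.

Hellinger affinities multiply over edges, and total variation distance is at most Hellinger distance. Therefore
$$\|p-p^*\|_F^2\le-2\log(1-h^2/2)\le2c_0t_0,\qquad\text{and so}\qquad\|p-p^\infty\|_F^2\le6c_0t_0.$$

Let $X^\circ$ be the entrywise nearest matrix to $X$ that conforms to $G^\oplus$, and put $\Delta=X-X^\circ$. Then
$$\min(|\Delta_{\mathbf k}|,1)\le23\,|p_{\mathbf k}-p^\infty_{\mathbf k}|.$$
For cells with value $0$, $1$ or $2$, this holds because $\phi'\ge1/23$ on $[-1,3]$. For infinite cells it holds because $1-\phi(1)>1/4$. In all other cells $\Delta_{\mathbf k}=0$. Hence
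$$S:=\sum_{\mathbf k}\min(\Delta_{\mathbf k}^2,1)\le3174\,c_0t_0.$$

Suppose that $\Delta$ has $N_1$ entries of absolute value above $1$. They form a matrix of rank at most $N_1$, and the rest of $\Delta$ has squared Frobenius norm $S-N_1$. By Weyl's inequality, the number of singular values of $X^\circ$ exceeding $\delta$ is at most
$$R+N_1+(S-N_1)/\delta^2\le R+S/\delta^2.$$

The matrix $X^\circ$ is exactly block diagonal. Its last block is $I_{R^*-tR_1}$. By part 1 of Lemma A.2, each of the other $t$ blocks has at least $R_1$ singular values exceeding $\delta$. Therefore at most $R-R^*+S/\delta^2$ of these $t$ blocks have $\sigma_{R_1+1}>\delta$. Also, at most $4S$ of them contain a cell with $|\Delta_{\mathbf k}|>1/2$.

Since $S(\delta^{-2}+4)<t_0$, some block has neither defect. In that block, Lemma A.2 gives $\mathrm{cr}(X^\circ)\ge2^{2^{T_1-1}}$. The four entries involved are at least $1$, and each changes by at most $1/2$ on passing to $X$. Thus $\mathrm{cr}(X)\ge2^{2^{T_1-1}}/9$ in that block. Lemma A.3 and a union bound over the $t$ blocks give
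$$\Pi(\mathcal A)\le6t\cdot2^{-2^{T_1-2}}.\tag{7}$$

*From prior to posterior.* We finish with the standard comparison of prior mass and marginal likelihood, which GRD also use for their Theorem 3.2. Let $\mathcal L(\gamma)$ be the likelihood ratio of views $2,\dots,M$ against zero coefficients, with $\mathcal L=1$ if $M=1$. Those views have zero true coefficients, so $\mathbb E\mathcal L(\gamma)=1$.

The likelihood of view 1 is at most $1$. It is at least $4^{-nQ}$ when $\|\gamma_1\|_\infty\le1$, since $\phi(-1)>1/4$. Therefore
$$\Pi(\mathcal A\mid\mathbf y)\le\pi_0^{-1}4^{nQ}\int_{\mathcal A}\mathcal L\,d\Pi,\qquad\text{so}\qquad\mathbb E\,\Pi(\mathcal A\mid\mathbf y)\le\pi_0^{-1}4^{nQ}\,\Pi(\mathcal A).$$

We have $6t\cdot4^{nQ}\le e^{2nK^2}$. If $T\ge5$, then $T_1\ge10$ and $2^{T_1-2}\log2\ge e^{T_1/2}\ge e^T$, so (7) gives (1). If $T<5$, the right side of (1) exceeds $1$, because $K\ge12$. ∎

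## Appendix B: Proofs of the Remaining Results

We use three published results.

- **Radius bound** (Basu and Roy, 2010, Theorem 4). A nonempty subset of $\mathbb R^P$ defined by $v$ weak inequalities of degree at most $2$, with integer coefficients of at most $b$ bits, contains a point of norm at most $\exp\{(b+\log v)2^{CP}\}$.
- **Sign count** (Warren, 1968; Goldberg and Jerrum, 1995). A list of $v\ge P$ polynomials of degree at most $2$ in $P$ variables has at most $(16ev/P)^P$ sign vectors in $\{-,0,+\}^v$.
- **Minimum distance estimation** (Yatracos, 1985; in this form, Devroye, Mehrabian and Reddad, 2020, Theorem 2.1). Suppose the sets $\{f>g\}$, for $f$ and $g$ in a class of densities, have VC dimension $V$. Then the minimax total variation risk over that class is at most $C\sqrt{V/n}$.

Put $A=nMQ$ and $\ell_0=\lceil2\log A\rceil+1$. Say that $\gamma$ *tracks* $\gamma^*$ if each edge of each view satisfies
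$$|\gamma_{\mathbf k}-\gamma^*_{\mathbf k}|\le2/A\ \text{ when }|\gamma^*_{\mathbf k}|\le\ell_0,\qquad\mathrm{sign}(\gamma^*_{\mathbf k})\,\gamma_{\mathbf k}\ge\ell_0-1\ \text{ otherwise}.$$
Let $\mathcal L_n$ denote the full likelihood.

**Lemma B.1.** *There is an event $\mathcal G$ of probability at least $1-1/n$ on which $\mathcal L_n(\gamma)\ge e^{-2}\mathcal L_n(\gamma^*)$ for every $\gamma$ tracking $\gamma^*$.*

*Proof.* Let $\mathcal G$ be the event that every edge with $|\gamma^*_{\mathbf k}|>\ell_0$ takes its more likely value in every subject. Its complement has probability at most $Ae^{-\ell_0}\le1/n$.

The function $\log\phi$ is $1$-Lipschitz, and $-\log\phi(u)\le e^{-u}$. So on $\mathcal G$, each of the $A$ binary observations lowers the log-likelihood by at most $2/A$. ∎

**Proof of Theorem 3.2.** Fix the true matrices $\Lambda_m$. In each view, impose the following constraints on the $KR$ latent coordinates:

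- $\lfloor A\gamma^*_{\mathbf k}\rfloor\le A\gamma_{\mathbf k}\le\lfloor A\gamma^*_{\mathbf k}\rfloor+1$ when $|\gamma^*_{\mathbf k}|\le\ell_0$;
- $\mathrm{sign}(\gamma^*_{\mathbf k})\gamma_{\mathbf k}\ge\ell_0$ otherwise.

The true vectors solve this system, and its coefficients have $O(\log A)$ bits. By the radius bound, there is a solution with coordinates bounded by some $\rho\ge1$, where
$$\log\rho\le\min(\log\rho^*,\,2^{CKR}\log n).$$

Let $\mathcal U$ be the prior event that all nodes are included, all $\Lambda_m$ are the true ones, and each latent coordinate is within $1/(3AR\rho)$ of this solution. Such a perturbation moves each coefficient by at most $1/A$, so every member of $\mathcal U$ tracks $\gamma^*$.

All nodes are included with prior probability at least $(1+b_\eta)^{-K}$, by Jensen's inequality. The matrices $\Lambda_m$ are correct with probability at least $(2+R^\omega)^{-RM}$. Put $d=RM$. Given inclusion, the $K\times d$ latent matrix $Z$ has density
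$$\pi^{-Kd/2}\,\frac{\Gamma_d((\nu+K)/2)}{\Gamma_d(\nu/2)}\det(I+Z^TZ)^{-(\nu+K)/2}\ \ge\ 4^{-Kd}(1+\|Z\|_F^2)^{-d(\nu+K)/2}.$$
Here we used $\Gamma(a+K/2)/\Gamma(a)\ge1/2$ for $a\ge1/2$ and $K\ge2$. Multiplying by the volume of the box gives
$$-\log\Pi(\mathcal U)\le CR(\nu+K)\log(nKb_\eta\rho).\tag{8}$$

Let $\hat f$ be the product Bernoulli law with the empirical edge frequencies, and put $\mathcal K(\gamma)=\mathrm{KL}(\hat f\,\|\,f_\gamma)$. The posterior density relative to $\Pi$ is proportional to $e^{-n\mathcal K}$. Since $\mathrm{KL}(\Pi(\cdot\mid\mathbf y)\,\|\,\Pi)\ge0$, on $\mathcal G$ we have
$$\int n\mathcal K\,d\Pi(\cdot\mid\mathbf y)\le-\log\int e^{-n\mathcal K}d\Pi\le-\log\Pi(\mathcal U)+n\mathcal K(\gamma^*)+2.$$

Squared Hellinger distance is at most Kullback–Leibler divergence, so $h^2(\gamma,\gamma^*)\le2\mathcal K(\gamma)+2\mathcal K(\gamma^*)$. Bounding the divergence by $\chi^2$ on each edge gives $\mathbb E\mathcal K(\gamma^*)\le MQ/n$. Off $\mathcal G$ we use $h^2\le2$. Thus
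$$\mathbb E\int h^2\,d\Pi(\cdot\mid\mathbf y)\le\{-2\log\Pi(\mathcal U)+4MQ+6\}/n,$$
and (8) completes the proof. ∎

**Proof of Corollary 3.3.** Under the stated hyperparameter condition, Theorem 3.2 gives a bound $C2^{CK_nR_n}n^{-1/2}$, uniformly in $\rho^*$. This proves part 1.

For part 2, note that $K_n\to\infty$, so eventually $R_n\le K_n/4$. Apply Theorem 3.1 with $R^*=R_n$ and $t=1$, so that $T=c_\epsilon K_nR_n$. For $C\ge2/c_\epsilon$ we have $e^{T/2}\ge n$, while $e^{T/2}/K_n^2\to\infty$. Since $\pi_0^{-1}\le K_n+1$, the right side of (1) tends to zero. ∎

**Proof of Theorem 3.4.**

*Upper bound in part 1.* Each set $\{f_\gamma>f_{\gamma'}\}$ has the form
$$\Big\{\mathbf y:\ \sum_{m,\mathbf k}(U_mV_m^T)_{\mathbf k}\,y_{m,\mathbf k}>u\Big\},\qquad U_m,V_m\in\mathbb R^{K\times2R},\quad u\in\mathbb R.$$
For fixed $\mathbf y$, this is a quadratic inequality in $P=4MKR+1$ parameters. If $v\ge P$ points are shattered, the sign count gives $2^v\le(16ev/P)^P$, and so $v\le10P$. Now apply the minimum distance bound, and use that $h^2$ is at most twice the total variation distance.

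*Lower bound in part 1.* Put $P'=MR\lfloor K/2\rfloor$ and $a^2=1/\max(n,P')$. In each view, give $R$ nodes the latent vectors $\tau\mathbf e_1,\dots,\tau\mathbf e_R$. Give $\lfloor K/2\rfloor$ other nodes arbitrary vectors in $\{\pm a/\tau\}^R$, and set the rest to zero.

As $\tau\to\infty$, these models converge to a hypercube with $P'$ coefficients equal to $\pm a$ and all others zero. The risk of any estimator is continuous in the edge probabilities, so it suffices to treat this hypercube.

Two vertices at Hamming distance $j$ have Hellinger affinity $\cosh(a/2)^{-j}$. Their squared Hellinger distance is therefore at least $ca^2j$, since $a^2j\le1$. Neighboring vertices have $n$-sample affinity at least $e^{-1/8}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12), applied to the vertex nearest to $\hat f$, gives risk at least $ca^2P'$.

*Part 2.* Partition $\Theta_R$ according to the signs of $A\gamma_{m,\mathbf k}-j$, over all edges, all views and all integers $|j|\le A\ell_0$. Members of one class track each other. Each view is the off-diagonal part of a product $UV^T$ with $U,V\in\mathbb R^{K\times R}$. By the sign count, there are at most $\exp\{CMKR\log(nMK)\}$ classes.

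Let the prior be uniform on a set containing one representative of each class. On $\mathcal G$, Lemma B.1 shows that each representative $\gamma$ has posterior mass at most
$$\min\{1,\ e^2\mathcal L_n(\gamma)/\mathcal L_n(\gamma^*)\}\le e\sqrt{\mathcal L_n(\gamma)/\mathcal L_n(\gamma^*)}.$$
The right side has expectation $e(1-h^2/2)^n\le e^{1-nh^2/2}$. Summing over the representatives with $h>r$, and adding the probability of $\mathcal G^c$, proves the claim. ∎

## References

Basu, S. and Roy, M.-F. (2010). Bounding the radii of balls meeting every connected component of semi-algebraic sets. *Journal of Symbolic Computation* 45. arXiv:0911.1340.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32.

Cottet, V. and Alquier, P. (2018). 1-bit matrix completion: PAC-Bayesian analysis of a variational approximation. *Machine Learning* 107.

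Davenport, M. A., Plan, Y., van den Berg, E. and Wootters, M. (2014). 1-bit matrix completion. *Information and Inference* 3.

Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics* 14.

Gelman, A., Jakulin, A., Pittau, M. G. and Su, Y.-S. (2008). A weakly informative default prior distribution for logistic and other regression models. *Annals of Applied Statistics* 2.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Goodman, J. E., Pollack, R. and Sturmfels, B. (1990). The intrinsic spread of a configuration in $\mathbb R^d$. *Journal of the American Mathematical Society* 3.

Guha, S. and Guhaniyogi, R. (2021). Bayesian generalized sparse symmetric tensor-on-vector regression. *Technometrics* 63.

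Guha, S., Rodriguez-Acosta, J. and Dinov, I. (2026). Multiview graph fusion with covariates. arXiv:2603.22215.

Hoff, P. D. (2007). Modeling homophily and stochastic equivalence in symmetric relational data. *Advances in Neural Information Processing Systems* 20.

Kang, R. J. and Müller, T. (2012). Sphere and dot product representations of graphs. *Discrete & Computational Geometry* 47.

Klopp, O., Lafond, J., Moulines, E. and Salmon, J. (2015). Adaptive multinomial matrix completion. *Electronic Journal of Statistics* 9.

McDiarmid, C. and Müller, T. (2013). Integer realizations of disk and segment graphs. *Journal of Combinatorial Theory, Series B* 103.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.
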